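\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\eps}{\varepsilon}

\title{A Recursively Sampled Block Proximal Gradient Algorithm for Multi-block Minimax Problems and Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex minimization, randomized block methods are governed by the smoothness constants of the individual blocks, which can be far smaller than the global constant. We show that the same holds for convex-concave minimax problems with general coupling, and for monotone variational inequalities. Suppose that there are $K$ blocks, that constraints and nonsmooth terms are block separable, and that the $i$th block of the operator is $L_i$-Lipschitz. Let $L$ be the root mean square of the $L_i$. Our algorithm solves $\mu$-strongly monotone problems with $\tO(K^{1+o(1)}(1+L/\mu))$ block evaluations in expectation. Full-operator methods use $\tO(K^{3/2}L/\mu)$ evaluations, and we prove that in high dimension no deterministic method does better. We also prove a lower bound $\Omega(KL/\mu)$ for randomized zero-respecting methods. The algorithm applies ordinary block proximal gradient steps to a regularized problem, and the gain comes from drawing the blocks in a recursive random order.

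As a consequence, an $\eps$-stationary point of a multi-block nonconvex-concave or convex-nonconcave problem can be found with $\tO(K^{1+o(1)}\eps^{-5/2})$ expected block gradients, if the domain of the convex or concave side is bounded. Both players may have many blocks. The bound involves block smoothness constants and the weak convexity modulus of the nonconvex side, but no global Lipschitz constant.
\end{abstract}

\section{Introduction}

This paper studies the multi-block minimax problem
\begin{equation}\label{BP}
\min_{x\in X}\max_{y\in Y}\ \ell(x,y):=f(x,y)+\sum_{i=1}^{K_1}h_i(x^i)-\sum_{j=1}^{K_2}g_j(y^j).\tag{BP}
\end{equation}
Here $X=\prod_iX_i$ and $Y=\prod_jY_j$ are products of nonempty closed convex sets, $h_i$ and $g_j$ are finite convex functions, and $f$ is smooth. Put $z=(x,y)$, $K=K_1+K_2$ and $F=(\nabla_xf,-\nabla_yf)$. The first-order conditions of \eqref{BP} then have the form
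\begin{equation}\label{VI}
0\in T(z):=F(z)+\partial\varphi_1(z_1)\times\cdots\times\partial\varphi_K(z_K),\tag{VI}
\end{equation}
where $\varphi_i$ collects the nonsmooth term and the constraint of block $i$. The same inclusion describes the Nash equilibria of a $K$-player convex game. We measure cost by the number of \emph{block evaluations}, that is, evaluations of one block $F_i$ of $F$ at one point.

Xu, Zhang, Xu and Lan \cite{XZXL} proposed the block alternating proximal gradient (BAPG) algorithm for \eqref{BP}; see also Lu et al.\ \cite{Lu}. BAPG adds a quadratic regularizer and visits the blocks cyclically. For nonconvex-concave problems with $K_2=1$, and convex-nonconcave problems with $K_1=1$, it finds an $\eps$-stationary point in $\mathcal O(\eps^{-4})$ passes. The dependence on $\eps$ is now understood. With full gradients one can reach $\tO(\eps^{-5/2})$ \cite{LJJ,OLR}, and Zhang, Xu and So \cite{ZXS} obtained this exponent with a single loop, together with a matching lower bound for zero-respecting methods.

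All these bounds are stated with a global Lipschitz constant of $\nabla f$, so they show no benefit from splitting the variables into blocks. Suppose that
\begin{equation}\label{row}
\|F_i(z)-F_i(z')\|\le L_i\|z-z'\|\quad(1\le i\le K),\qquad L:=\Big(\frac1K\sum_{i=1}^KL_i^2\Big)^{1/2}.
\end{equation}
The global constant can be as large as $\sqrt K L$, for example when the blocks interact through an average. On a $\mu$-strongly monotone problem, an extragradient-type method \cite{Tseng} therefore uses $\tO(K^{3/2}L/\mu)$ block evaluations. The question is whether a block method can remove the extra factor $\sqrt K$.

For convex minimization, Nesterov \cite{Nes} showed that random block selection replaces the global constant by block constants; see also \cite{RT,LS}. For minimax problems, such gains are known when the coupling is bilinear \cite{DL,ZX,CJST}, or when only one player is split and the other is updated in full at every step \cite{HJA}. For general monotone operators there are randomized block methods \cite{KLL,Dia}, variance-reduced methods \cite{PB,AM}, and cyclic methods with extrapolation \cite{SD,WCD}. The closest setting is that of Kotsalis, Lan and Li \cite{KLL}, who assume \eqref{row} with equal constants. As far as we know, no existing bound for general operators improves on $K^{3/2}L/\mu$ in the worst case under \eqref{row}. One obstacle is that a block step does not decrease any objective function.

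\medskip\noindent\textbf{Contributions.}
We propose a recursively sampled block proximal gradient (RBPG) algorithm. Its block update is a regularized proximal gradient step of the kind used in BAPG. To process a set of blocks, RBPG repeatedly draws a random subset and processes that subset in the same way.

We prove that RBPG evaluates a resolvent of a monotone $T$, with stepsize $1/(K^{o(1)}L)$, to high accuracy in $\tO(K^{1+o(1)})$ block evaluations (Theorem~\ref{thm:res}). Standard proximal outer loops then give the bounds in Table~\ref{tab}. For \eqref{BP} the assumption can be weakened: if $f$ is defined on the whole space and has its convexity properties there, a block gradient need only be Lipschitz in its own block and in the opponent's variable.

We also prove two lower bounds for the strongly monotone case (Theorem~\ref{thm:low}). Every deterministic method needs $\Omega(K^{3/2}L/\mu)$ evaluations in high dimension, so no deterministic order of the blocks, cyclic or adaptive, can give the gain. Every randomized zero-respecting method needs $\Omega(KL/\mu)$ evaluations, so RBPG is optimal in that class up to $K^{o(1)}$ and logarithmic factors.

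\begin{table}[ht]
\centering
\caption{Leading terms of the number of block evaluations under \eqref{row}, without logarithms. The last two rows assume weak convexity modulus at most $L$. They also hold with the players exchanged. The parameters are defined in Sections 3 and 4.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
Setting & Full-operator methods & RBPG (expected)\\ \hline
Strongly monotone & $K^{3/2}L/\mu$ & $K^{1+o(1)}L/\mu$\\
Monotone, or convex-concave & $K^{3/2}LD/\eps$ & $K^{1+o(1)}LD/\eps$\\
Strongly convex-strongly concave & $K^{3/2}L/\sqrt{\mu_x\mu_y}$ & $K^{1+o(1)}L/\sqrt{\mu_x\mu_y}$\\
Nonconvex-strongly concave & $K^{3/2}L^{3/2}\mu^{-1/2}\Delta\eps^{-2}$ & $K^{1+o(1)}L^{3/2}\mu^{-1/2}\Delta\eps^{-2}$\\
Nonconvex-concave & $K^{3/2}L^{3/2}D_Y^{1/2}\Delta\eps^{-5/2}$ & $K^{1+o(1)}L^{3/2}D_Y^{1/2}\Delta\eps^{-5/2}$\\ \hline
\end{tabular}
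\end{table}

The main step is Lemma~\ref{lem:sample}. It says that if a random set of blocks is moved to its own equilibrium, then the remaining blocks are, on average, hardly any further from their best responses than before. Several ingredients come from earlier work. Our potential is a regularized gap function \cite{Fuk}, of the type used for best response dynamics \cite{HS}. The exchange of a sampled and an unsampled element is familiar from randomized linear programming \cite{Cla,GW} and from algorithmic stability \cite{BE}. The outer loops follow \cite{Roc,LJJ}. The lower bounds combine a standard chain, as in \cite{ZHZ}, with the idea of Woodworth and Srebro \cite{WS} of hiding the next direction in components that have not been queried.

Section 2 presents the algorithm. Section 3 analyzes it for monotone problems, and Section 4 treats minimax problems. Section 5 contains the lower bounds, and Section 6 discusses limitations.

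\medskip\noindent\textbf{Notation.}
Norms are Euclidean and $K\ge2$. In upper bounds, $K^{o(1)}$ stands for $\exp\big(C\sqrt{\ln(3K)\ln\ln(3K)}\big)$ with an absolute constant $C$. The symbol $\tO$ hides factors polylogarithmic in the problem parameters, the initial residual and $1/\eps$. It hides no dependence on the dimensions of the blocks.

\section{A Recursively Sampled Block Proximal Gradient Algorithm}

Let $Z=Z_1\times\cdots\times Z_K$ be a product of nonempty closed convex sets in Euclidean spaces. Each $\varphi_i$ is a finite convex function plus the indicator of $Z_i$, and its proximal map is available. For $z,z'\in Z$ put
\[
m(z,z'):=\langle F(z)-F(z'),z-z'\rangle .
\]

\begin{ass}\label{ass:F}
For all $z,z'\in Z$ we have $m(z,z')\ge0$ and, with known constants $L_i>0$,
\begin{equation}\label{A}
\|F_i(z)-F_i(z')\|^2\le L_i^2\|z-z'\|^2+L_i\,m(z,z')\qquad(1\le i\le K).
\end{equation}
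We write $L=(K^{-1}\sum_iL_i^2)^{1/2}$.
\end{ass}

A monotone operator with \eqref{row} satisfies this assumption. The last term in \eqref{A} is used in Section 4. Let $t=\|F(z)-F(z')\|$ and $d=\|z-z'\|$. Summing \eqref{A} over $i$ gives $t^2\le KL^2d^2+KLtd$, and hence
\begin{equation}\label{glob}
\|F(z)-F(z')\|\le2KL\|z-z'\|.
\end{equation}

\begin{defi}
A \emph{certified pair} is a pair $(z,w)$ with $w\in T(z)$. It is \emph{$\eps$-stationary} if $\|w\|\le\eps$.
\end{defi}

Since proximal maps are nonexpansive, $\|w\|$ bounds the stationarity gap of \cite{XZXL} at $z$ for every choice of stepsizes. Our methods start from a certified pair $(z^0,w^0)$. One full proximal gradient step produces such a pair.

We describe the algorithm for equal constants $L_i=L$. The proof of Theorem~\ref{thm:res} reduces the general case to this one. Set
\begin{equation}\label{par}
c=2\ln(64K^2),\qquad B=\Big\lceil\exp\sqrt{\ln K\,\ln(c+1)}\Big\rceil\ge2,\qquad\Lambda=16BL.
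\end{equation}
For a center $u$, the algorithm solves $0\in T(z)+\Lambda(z-u)$. Define
\[
\psi_i(a)=\varphi_i(a)+\frac\Lambda2\|a-u_i\|^2,\qquad
\pi_i(\xi)=\arg\min_a\{\psi_i(a)+\langle\xi,a\rangle\}=\operatorname{prox}_{\varphi_i/\Lambda}(u_i-\xi/\Lambda),
\]
and let $\psi(z)=\sum_i\psi_i(z_i)$.

\begin{alg}[One cycle of RBPG]\label{alg}
The input is a center $u$ and a point $z\in Z$. For a nonempty set $U$ of blocks, the procedure $\Sweep(U)$ changes $z$ in place as follows.
\begin{itemize}
\item If $U=\{i\}$, repeat $\lceil c\rceil$ times the update $z_i\leftarrow\pi_i(F_i(z))$.
\item If $|U|=k\ge2$, let $s=\lceil k/B\rceil$. Repeat $\lceil ck/s\rceil$ times: draw a uniformly random subset $S\subset U$ of size $s$, and call $\Sweep(S)$.
\end{itemize}
\textbf{Step 1.} Call $\Sweep(\{1,\dots,K\})$, and denote the result by $\tilde z$.

\noindent\textbf{Step 2.} Set $z_i^+=\pi_i(F_i(\tilde z))$ for all $i$, and $w^+=F(z^+)-F(\tilde z)-\Lambda(z^+-u)$. Return $(z^+,w^+)$.
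\end{alg}

The optimality condition for $z^+$ shows that $(z^+,w^+)$ is a certified pair. All query points are feasible. In Step 1, consecutive query points differ in at most one block.

To measure progress we use the gaps
\[
G_i(a,\xi)=\max_b\{\psi_i(a)-\psi_i(b)+\langle\xi,a-b\rangle\},\qquad V_U(z)=\sum_{i\in U}G_i(z_i,F_i(z)).
\]
The maximum is attained at $b=\pi_i(\xi)$. In particular, $G_i(\pi_i(\xi),\xi)=0$.

\begin{lem}\label{lem:gap}
For $a\in Z_i$ and all $\xi,\xi'$,
\begin{align}
G_i(a,\xi)&\ge\tfrac\Lambda2\|a-\pi_i(\xi)\|^2,\label{g1}\\
\sqrt{G_i(a,\xi')}&\le\sqrt{G_i(a,\xi)}+\|\xi'-\xi\|/\sqrt{2\Lambda}.\label{g2}
\end{align}
\end{lem}

\begin{proof}
Write $G=G_i(a,\xi)$, $\pi=\pi_i(\xi)$ and $t=\|\xi'-\xi\|$. Strong convexity of $\psi_i$ gives, for every $b$,
\[
\psi_i(a)-\psi_i(b)+\langle\xi,a-b\rangle\le G-\tfrac\Lambda2\|b-\pi\|^2.
\]
The choice $b=a$ proves \eqref{g1}. Now add $\langle\xi'-\xi,a-b\rangle\le t\|a-\pi\|+t\|b-\pi\|$ and maximize over $b$. With \eqref{g1} this gives $G_i(a,\xi')\le G+t\sqrt{2G/\Lambda}+t^2/(2\Lambda)$, which is \eqref{g2}.
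\end{proof}

\section{Complexity Analysis for Monotone Problems}

In Sections 3.1 and 3.2, Assumption~\ref{ass:F} holds with $L_i=L$, and the center $u$ is fixed.

\subsection{Solving a Random Subproblem}

Fix $z\in Z$. For a set $S$ of blocks, let $z^S\in Z$ be the point that agrees with $z$ outside $S$ and satisfies
\begin{equation}\label{zS}
z_j^S=\pi_j(F_j(z^S)),\quad\text{equivalently}\quad-F_j(z^S)\in\partial\psi_j(z^S_j),\qquad j\in S.
\end{equation}
This point exists and is unique, because $F$ is monotone and Lipschitz and the $\psi_j$ are strongly convex. It appears only in the analysis.

The first lemma compares the gaps of the \emph{old} blocks $z_i$ under the old and the new values of $F$.

\begin{lem}\label{lem:in}
For every $S$ we have $\sum_{i\in S}G_i(z_i,F_i(z^S))\le V_S(z)$.
\end{lem}

\begin{proof}
By \eqref{zS}, the left side equals $\psi(z)-\psi(z^S)+\langle F(z^S),z-z^S\rangle$. By monotonicity this is at most $\psi(z)-\psi(z^S)+\langle F(z),z-z^S\rangle$. Choosing $b=z_i^S$ in the definition of each $G_i(z_i,F_i(z))$ bounds the last expression by $V_S(z)$.
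\end{proof}

We need a similar estimate for the blocks outside $S$. The next lemma shows that an outside block sees nearly the same value of $F_i$ as it would see after joining $S$.

\begin{lem}\label{lem:one}
If $i\notin S$ and $S'=S\cup\{i\}$, then
\[
G_i(z_i,F_i(z^S))\le(1+2L/\Lambda)^2\,G_i(z_i,F_i(z^{S'})).
\]
\end{lem}

\begin{proof}
Let $v=z^{S'}-z^S$, and let $v_S$ be its part in the blocks of $S$. Put $d=\|v_i\|$, $t=\|F_i(z^{S'})-F_i(z^S)\|$ and $m=m(z^{S'},z^S)$. For $j\in S$, both points satisfy \eqref{zS}. Strong convexity of $\psi_j$ therefore gives
\[
\langle F_j(z^{S'})-F_j(z^S),v_j\rangle\le-\Lambda\|v_j\|^2.
\]
Since $v$ vanishes outside $S'$, it follows that $m+\Lambda\|v_S\|^2\le td$. By \eqref{A} and $L\le\Lambda$,
\[
t^2\le L^2d^2+L^2\|v_S\|^2+Lm\le L^2d^2+Ltd.
\]
Hence $t\le2Ld$.

Let $G'=G_i(z_i,F_i(z^{S'}))$. We have $v_i=\pi_i(F_i(z^{S'}))-z_i$, so $d\le\sqrt{2G'/\Lambda}$ by \eqref{g1}. Now \eqref{g2} yields
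\[
\sqrt{G_i(z_i,F_i(z^S))}\le\sqrt{G'}+2Ld/\sqrt{2\Lambda}\le(1+2L/\Lambda)\sqrt{G'}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sample}
Let $|U|=k$ and $1\le s<k$. If $S$ is a uniformly random subset of $U$ of size $s$, then
\[
\E\,V_U(z^S)\le(1+2L/\Lambda)^2\,(1-s/k)\,V_U(z).
\]
\end{lem}

\begin{proof}
The blocks in $S$ have zero gap at $z^S$, and the other blocks have not moved. Draw $i$ uniformly from $U\setminus S$ and put $S'=S\cup\{i\}$. By Lemma~\ref{lem:one},
\[
\E\,V_U(z^S)=(k-s)\,\E\,G_i(z_i,F_i(z^S))\le(1+2L/\Lambda)^2(k-s)\,\E\,G_i(z_i,F_i(z^{S'})).
\]
The set $S'$ is a uniform subset of size $s+1$, and given $S'$ the index $i$ is uniform in $S'$. By Lemma~\ref{lem:in},
\[
\E\,G_i(z_i,F_i(z^{S'}))\le\frac{\E\,V_{S'}(z)}{s+1}=\frac{V_U(z)}{k}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:sample} gives a contraction when the sampled fraction $s/k$ is large compared with $L/\Lambda$. Sampling one block out of $K$ would thus require $\Lambda$ of order $KL$. This is why the algorithm samples a fraction at least $1/B$ and recurses. The subproblem has the same form and the same $\Lambda$, so the regularization does not grow with the depth.

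The recursion solves subproblems only approximately. The following lemma controls the resulting error.

\begin{lem}\label{lem:inexact}
If $\tilde z\in Z$ agrees with $z$ outside $S$, then $\|F_i(\tilde z)-F_i(z^S)\|^2\le L\,V_S(\tilde z)$ for every $i$.
\end{lem}

\begin{proof}
Choose $b=z_j^S$ in each gap with $j\in S$. Then \eqref{zS} and strong convexity give
\[
V_S(\tilde z)\ge\psi(\tilde z)-\psi(z^S)+\langle F(z^S),\tilde z-z^S\rangle+m(\tilde z,z^S)\ge\tfrac\Lambda2\|\tilde z-z^S\|^2+m(\tilde z,z^S).
\]
Since $\Lambda\ge2L$, the claim follows from \eqref{A}.
\end{proof}

\subsection{Analysis of the Recursion}

\begin{lem}\label{lem:sweep}
Let $\theta=1/(64K^2)$. Started from any $z\in Z$, the call $\Sweep(U)$ ends at a point $z'$ with $\E\,V_U(z')\le\theta V_U(z)$. It uses at most $k(c+1)^{1+\lceil\log_Bk\rceil}$ block evaluations, where $k=|U|$.
\end{lem}

\begin{proof}
Note that $\theta=e^{-c/2}$. We use induction on $k$.

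Let $U=\{i\}$, and let $\hat z$ be the result of one update. Put $d=\|\hat z_i-z_i\|$ and $t=\|F_i(\hat z)-F_i(z)\|$. By \eqref{A}, $t^2\le L^2d^2+Ltd$, so $t\le2Ld$. Since $G_i(\hat z_i,F_i(z))=0$, Lemma~\ref{lem:gap} gives
\[
V_U(\hat z)\le\frac{t^2}{2\Lambda}\le\frac{4L^2}{\Lambda^2}V_U(z)\le e^{-1/2}V_U(z).
\]
So $\lceil c\rceil\le c+1$ updates suffice.

Let $k\ge2$ and $p=s/k$. Then $s<k$, $p\ge1/K$, and $L/\Lambda=1/(16B)\le p/16$. Consider one round, which starts at $z$, draws $S$ and ends at $\hat z$. For $i\in U\setminus S$, inequality \eqref{g2} and Lemma~\ref{lem:inexact} give
\[
\sqrt{G_i(z_i,F_i(\hat z))}\le\sqrt{G_i(z_i,F_i(z^S))}+\sqrt{LV_S(\hat z)/(2\Lambda)}.
\]
The blocks in $S$ contribute $V_S(\hat z)$ to $V_U(\hat z)$. By the triangle inequality in $\mathbb R^U$ and the bound $1+kL/(2\Lambda)\le k$,
\[
\sqrt{V_U(\hat z)}\le\sqrt{V_U(z^S)}+\sqrt{kV_S(\hat z)}.
\]
The induction hypothesis gives
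\[
k\,\E\,V_S(\hat z)\le k\theta\,\E\,V_S(z)=k\theta p\,V_U(z)\le\frac{p^2}{64}V_U(z).
\]
Combining this with Lemma~\ref{lem:sample} and Minkowski's inequality, we obtain
\[
\sqrt{\E\,V_U(\hat z)}\le\Big[\Big(1+\frac p8\Big)\Big(1-\frac p2\Big)+\frac p8\Big]\sqrt{V_U(z)}\le\Big(1-\frac p4\Big)\sqrt{V_U(z)}.
\]
Thus each round, conditionally on the past, multiplies the expected gap by at most $e^{-p/2}$. There are at least $c/p$ rounds, which proves the first claim.

There are at most $(c+1)k/s$ rounds, and $\lceil\log_Bs\rceil\le\lceil\log_Bk\rceil-1$. The cost bound follows by induction.
\end{proof}

\subsection{Complexity Bounds}

\begin{thm}\label{thm:res}
Suppose that Assumption~\ref{ass:F} holds. There is an explicit $\Lambda$ with $L\le\Lambda\le K^{o(1)}L$ and the following property. Let a center $u$, a certified pair $(z,w)$ and a tolerance $\delta>0$ be given, and put $r=\|w+\Lambda(z-u)\|$. Then repeated cycles of RBPG produce a certified pair $(z^+,w^+)$ with
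\[
\|w^++\Lambda(z^+-u)\|\le\delta,
\]
using $\mathcal O\big(K^{1+o(1)}\ln(2+r/\delta)\big)$ block evaluations in expectation.
\end{thm}

\begin{proof}
\emph{Equal constants.} Let $V=V_{\{1,\dots,K\}}$ and $e=w+\Lambda(z-u)$. Then $e_i-F_i(z)\in\partial\psi_i(z_i)$, so $G_i(z_i,F_i(z)-e_i)=0$. By \eqref{g2}, $V(z)\le\|e\|^2/(2\Lambda)$.

After one cycle the residual is $e^+=w^++\Lambda(z^+-u)=F(z^+)-F(\tilde z)$. By \eqref{glob}, \eqref{g1} and Lemma~\ref{lem:sweep},
\[
\E\|e^+\|^2\le4K^2L^2\cdot\frac2\Lambda\,\E\,V(\tilde z)\le\frac{4K^2L^2\theta}{\Lambda^2}\|e\|^2\le\frac14\|e\|^2.
\]
The residual is known to the algorithm, which stops once its norm is at most $\delta$. The probability of not having stopped after $n$ cycles is at most $4^{-n}r^2/\delta^2$. So the expected number of cycles is $\mathcal O(\ln(2+r/\delta))$.

By \eqref{par}, $(c+1)^{\log_BK}\le B$. Hence a cycle uses at most $K(c+1)^2B+2K=K^{1+o(1)}$ evaluations, and $\Lambda=16BL\le K^{o(1)}L$.

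\emph{General constants.} Replace block $i$ by $n_i=\lceil L_i^2/L^2\rceil$ copies. This gives at most $2K$ blocks. Let $Q$ be the isometry $(Qz)_{ij}=z_i/\sqrt{n_i}$, $1\le j\le n_i$, and define
\[
\bar F(\bar z)=QF(Q^\top\bar z),\qquad\bar\varphi_{ij}(a)=\varphi_i(\sqrt{n_i}\,a)/n_i .
\]
If $\bar z$ is feasible, then $(Q^\top\bar z)_i$ is an average of points of $Z_i$, so $\bar F(\bar z)$ is defined. A block evaluation of $\bar F$ is one block evaluation of $F$. We have
\[
\langle\bar F(\bar z)-\bar F(\bar z'),\bar z-\bar z'\rangle=m(Q^\top\bar z,Q^\top\bar z'),\qquad\|Q^\top\|=1,\qquad \frac{L_i^2}{n_i}\le L^2,\qquad\frac{L_i}{n_i}\le L.
\]
Therefore $\bar F$ satisfies Assumption~\ref{ass:F} with all constants equal to $L$.

Moreover, $\partial\bar\varphi_{ij}(z_i/\sqrt{n_i})=\partial\varphi_i(z_i)/\sqrt{n_i}$. So $(z,w)$ is certified for the original problem if and only if $(Qz,Qw)$ is certified for the new one. Run RBPG on the new problem with center $Qu$. Step 2 gives the same value to all copies of a block, so each cycle returns a pair of the form $(Qz^+,Qw^+)$. Since $Q$ preserves norms, the first part of the proof applies.
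\end{proof}

The accuracy in Theorem~\ref{thm:res} holds with certainty, and only the cost is random. The outer loops can therefore be analyzed deterministically.

\begin{thm}\label{thm:sm}
Suppose that Assumption~\ref{ass:F} holds and that $T$ is $\mu$-strongly monotone. Then an $\eps$-stationary pair can be computed with an expected number of block evaluations of order
\[
K^{1+o(1)}\Big(1+\frac L\mu\Big)\ln\Big(2+\frac L\mu\Big)\ln\Big(2+\frac{\|w^0\|}{\eps}\Big).
\]
\end{thm}

\begin{proof}
Let $\gamma=\mu/(\mu+\Lambda)$. Given $(z^k,w^k)$, apply Theorem~\ref{thm:res} to this pair with $u=z^k$ and $\delta=\gamma\|w^k\|/4$. Call the result $(z^{k+1},w^{k+1})$. Here $r/\delta=4/\gamma$. For $d=z^{k+1}-z^k$, strong monotonicity gives
\[
\mu\|d\|^2\le\langle w^{k+1}-w^k,d\rangle\le-\Lambda\|d\|^2+(\delta+\|w^k\|)\|d\|.
\]
Hence $\Lambda\|d\|\le(1-\gamma)(\delta+\|w^k\|)$, and
\[
\|w^{k+1}\|\le\Lambda\|d\|+\delta\le(1-\gamma/2)\|w^k\|.
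\]
So $\mathcal O(\gamma^{-1}\ln(2+\|w^0\|/\eps))$ steps suffice. Finally, $\gamma^{-1}\le K^{o(1)}(1+L/\mu)$.
\end{proof}

\begin{cor}\label{cor:mon}
Suppose that Assumption~\ref{ass:F} holds and that \eqref{VI} has a solution $z^*$ with $\|z^0-z^*\|\le D$. Then an $\eps$-stationary pair can be computed with $\tO(K^{1+o(1)}(1+LD/\eps))$ expected block evaluations.
\end{cor}

\begin{proof}
Let $\mu=\eps/(2D)$, and add $\frac\mu2\|z_i-z_i^0\|^2$ to each $\varphi_i$. Theorem~\ref{thm:sm} gives $z$ and $w\in T(z)$ such that $e=w+\mu(z-z^0)$ has norm at most $\eps/2$. Put $a=z^0+e/\mu$, so that $w=\mu(a-z)$. Monotonicity gives $\langle a-z,z-z^*\rangle\ge0$, and hence $\|a-z\|\le\|a-z^*\|$. Thus $\|w\|\le\mu D+\|e\|\le\eps$.
\end{proof}

\section{Complexity Analysis for Multi-block Minimax Problems}

We return to \eqref{BP}. Number all $K$ blocks consecutively, and let $\nabla_if$ be the partial gradient in block $i$.

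\begin{ass}\label{ass:f}
One of the following holds, and $L$ is the root mean square of the constants $L_i>0$.
\begin{itemize}
\item[(a)] $\Omega=X\times Y$, $f$ is continuously differentiable near $\Omega$, and each $\nabla_if$ is $L_i$-Lipschitz on $\Omega$.
\item[(b)] $\Omega$ is the whole space and $f$ is continuously differentiable. Each $\nabla_if$ is $L_i$-Lipschitz as a function of block $i$ alone. It is also $L_i$-Lipschitz as a function of the full variable of the player who does not own block $i$.
\end{itemize}
\end{ass}

Case (b) assumes nothing about the interaction between different blocks of the same player. It is the minimax version of the block smoothness condition in \cite{Nes}.

\subsection{Convex-Concave Setting}

\begin{lem}\label{lem:cc}
If Assumption~\ref{ass:f} holds and $f$ is convex-concave on $\Omega$, then Assumption~\ref{ass:F} holds with constants $4L_i$.
\end{lem}

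\begin{proof}
The operator $F$ is monotone, so case (a) is immediate. Consider case (b) and an $x$-block $i$; the $y$-blocks are symmetric. The number $m(z,z')$ is the sum of the four nonnegative terms
\begin{align*}
&f(x',y)-f(z)-\langle\nabla_xf(z),x'-x\rangle, && f(x,y')-f(z')-\langle\nabla_xf(z'),x-x'\rangle,\\
&f(z)+\langle\nabla_yf(z),y'-y\rangle-f(x,y'), && f(z')+\langle\nabla_yf(z'),y-y'\rangle-f(x',y).
\end{align*}
The convex function $f(\cdot,y)-\langle\nabla_xf(z),\cdot\rangle$ is minimized at $x$. A gradient step of size $1/L_i$ in block $i$, taken from $x'$, lowers it by at least $\|\nabla_if(x',y)-\nabla_if(z)\|^2/(2L_i)$. This quantity is therefore at most the first term, and hence at most $m(z,z')$. Consequently
\[
\|\nabla_if(z')-\nabla_if(z)\|\le L_i\|y'-y\|+\sqrt{2L_i\,m(z,z')}.
\]
Squaring gives \eqref{A} with $4L_i$.
\end{proof}

So Theorem~\ref{thm:sm} and Corollary~\ref{cor:mon} apply to convex-concave problems. Unequal moduli are handled by an accelerated outer loop. We use the following consequence of \cite[Proposition 4]{SLB}. Let $\Theta$ be $\beta$-smooth and $\alpha$-strongly convex on a Euclidean space, with minimum value $\Theta^*$. Run Nesterov's constant-momentum method with gradient errors of norm at most $\delta$. Then its iterates satisfy
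\begin{equation}\label{agd}
\sqrt{\Theta(v^t)-\Theta^*}\le\big(1-\sqrt{\alpha/\beta}\big)^{t/2}\sqrt{2(\Theta(v^0)-\Theta^*)}+t\delta\sqrt{2/\alpha}.
\end{equation}

\begin{thm}\label{thm:scsc}
Suppose that Assumption~\ref{ass:f} holds and that $f$ is convex-concave on $\Omega$. Let $\ell$ be $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$ on $X\times Y$, with $0<\mu_x,\mu_y\le L$. Then an $\eps$-stationary pair can be computed with $\tO(K^{1+o(1)}L/\sqrt{\mu_x\mu_y})$ expected block evaluations.
\end{thm}

\begin{proof}
By symmetry assume $\kappa=\mu_x/\mu_y\ge1$. Let $(x^*,y^*)$ be the saddle point, and define
\[
\Theta(v)=\min_{y\in Y}\Big\{-\min_{x\in X}\ell(x,y)+\frac{\mu_x}2\|y-v\|^2\Big\}.
\]
This is the Moreau envelope of a closed $\mu_y$-strongly convex function. So $\Theta$ is $\mu_x$-smooth and $(\mu_y/2)$-strongly convex, and its minimizer is $y^*$. Its gradient is $\mu_x(v-y(v))$, where $(x(v),y(v))$ is the zero of the $\mu_x$-strongly monotone operator
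\[
T_v(z)=T(z)+(0,\mu_x(y-v)).
\]
The added term is block separable. By Theorem~\ref{thm:sm}, we can find $z$ and $e\in T_v(z)$ with $\|e\|\le\delta$ at expected cost $\tO(K^{1+o(1)}L/\mu_x)$. Then $\|y-y(v)\|\le\delta/\mu_x$. So $\mu_x(v-y)$ approximates $\nabla\Theta(v)$ within $\delta$, and
\begin{equation}\label{resid}
w:=e-(0,\mu_x(y-v))\in T(z),\qquad\|w\|\le\|\nabla\Theta(v)\|+2\delta.
\end{equation}

Run Nesterov's method on $\Theta$ from $v^0=y^0$ with these approximate gradients. We have $\|y^0-y^*\|\le\|w^0\|/\mu_y$ and $\|\nabla\Theta\|^2\le2\mu_x(\Theta-\Theta^*)$. Hence \eqref{agd} gives
\[
\|\nabla\Theta(v^t)\|\le\big(1-1/\sqrt{2\kappa}\big)^{t/2}\sqrt2\,\kappa\|w^0\|+2\sqrt{2\kappa}\,t\delta .
\]
Choose $t=\mathcal O(\sqrt\kappa\ln(2+\kappa\|w^0\|/\eps))$ so that the first term is at most $\eps/2$, and let $\delta=\eps/(10t\sqrt\kappa)$. One more solve at $v^t$ gives $\|w\|\le\eps$ by \eqref{resid}.

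Each solve can start from $z^0$, where $T_v$ has a residual of norm at most $\|w^0\|+\mu_x\|y^0-v\|$. By \eqref{agd} and strong convexity, this is $\mathcal O(\kappa^2(\|w^0\|+\eps))$ for every center $v$ that is used. So the hidden factors are logarithmic, and the total cost is $\tO(K^{1+o(1)}\sqrt\kappa\,L/\mu_x)$.
\end{proof}

\subsection{Nonconvex-Concave and Convex-Nonconcave Settings}

Let $\Phi(x)=\max_{y\in Y}\ell(x,y)$, and assume that $\Delta=\Phi(x^0)-\inf_X\Phi$ is finite. In this subsection superscripts count outer iterations.

\begin{thm}\label{thm:nc}
Suppose that Assumption~\ref{ass:f} holds and that $f+\frac\rho2\|x\|^2$ is convex-concave on $\Omega$. Put $\bar\rho=\max\{\rho,L\}$. An $\eps$-stationary pair can be computed with the following expected number of block evaluations.
\begin{itemize}
\item[(i)] If $\ell$ is $\mu$-strongly concave in $y$, with $0<\mu\le L$:
\[
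\tO\Big(K^{1+o(1)}\sqrt{L/\mu}\,\big(1+\bar\rho\Delta/\eps^2\big)\Big).
\]
\item[(ii)] If $Y$ has diameter at most $D_Y$, and $\eps\le LD_Y$:
\[
\tO\Big(K^{1+o(1)}\sqrt{LD_Y/\eps}\,\big(1+\bar\rho(\Delta+\eps D_Y)/\eps^2\big)\Big).
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) First let $\rho\le L$. Given a certified pair $(z^k,w^k)$, put $\ell_k=\ell+L\|x-x^k\|^2$. This function is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Take $f+\frac L2\|x\|^2$ as its smooth part. That part is convex-concave and satisfies Assumption~\ref{ass:f} with constants $L_i+L$. The remaining terms are block separable.

The pair $(z^k,w^k)$ is also certified for $\ell_k$. Starting from it, Theorem~\ref{thm:scsc} gives a certified pair $(z^{k+1},e)$ for $\ell_k$ with $\|e\|\le\frac\eps8\sqrt{\mu/L}$. With $d=x^{k+1}-x^k$, we have $w^{k+1}:=e-(2Ld,0)\in T(z^{k+1})$. Strong concavity and strong convexity of $\ell_k$ give
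\[
\Phi(x^{k+1})+L\|d\|^2\le\ell_k(z^{k+1})+\frac{\|e_y\|^2}{2\mu},\qquad
\ell_k(z^{k+1})\le\ell_k(x^k,y^{k+1})+\frac{\|e_x\|^2}{2L}.
\]
Since $\ell_k(x^k,y^{k+1})\le\Phi(x^k)$, it follows that
\begin{equation}\label{desc}
\Phi(x^{k+1})+L\|d\|^2\le\Phi(x^k)+\frac{\eps^2}{128L}.
\end{equation}
If $\|w^{k+1}\|>\eps$, then $2L\|d\|\ge7\eps/8$, and $\Phi$ decreases by at least $\eps^2/(6L)$. So the method stops after at most $1+6L\Delta/\eps^2$ steps. Until then, \eqref{desc} gives $\|w^{k+1}\|=\mathcal O(\sqrt{L\Delta}+\eps)$, which bounds the starting residuals. Each step thus costs $\tO(K^{1+o(1)}\sqrt{L/\mu})$.

If $\rho>L$, substitute $x=\sigma\bar x$ with $\sigma=\sqrt{L/\rho}$. The constants $L_i$ remain valid, $\Delta$ is unchanged, and the weak convexity modulus becomes $L$. A $\sigma\eps$-stationary pair in the new variables gives an $\eps$-stationary pair in the old ones. Since $L/(\sigma\eps)^2=\rho/\eps^2$, the bound follows.

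(ii) Subtract $\frac\mu2\|y-y^0\|^2$ from $\ell$, with $\mu=\eps/(2D_Y)$. This changes every residual by at most $\eps/2$, and increases $\Delta$ by at most $\eps D_Y/4$. Now apply (i) with accuracy $\eps/2$.
\end{proof}

The problem $\min_y\max_x(-\ell)$ has the same operator $T$ as \eqref{BP}. Applying Theorem~\ref{thm:nc} to it covers the strongly convex-nonconcave and convex-nonconcave settings. In these cases $\rho$ is the weak concavity modulus in $y$, the diameter is that of $X$, and $\Delta$ is the initial gap for maximizing $\min_x\ell(x,\cdot)$. All four settings of \cite{XZXL} are thus covered, with no restriction on $K_1$ or $K_2$.

\section{Lower Bounds}

We consider unconstrained problems with $\varphi_i=0$, and methods that access $F$ only through block evaluations. A method is \emph{zero-respecting} if its query points and its output are supported on coordinates in which an earlier answer was nonzero. The method of Theorem~\ref{thm:sm}, started at the origin, has this property.

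\begin{thm}\label{thm:low}
Let $K$ be a multiple of $4$, let $0<\mu\le L/2$ and $N\ge1$, and put $t=\lceil4N/K\rceil$. Let each player have $K/2$ blocks of dimension $N+2t+1$. Consider quadratic problems that are $\mu$-strongly convex-strongly concave and satisfy \eqref{row} with $L_i=L$. Denote the saddle point by $z^*$.
\begin{itemize}
\item[(i)] For every deterministic method using at most $N$ block evaluations, there is such a problem with $z^*\ne0$ on which the output $z$ satisfies
\[
\|z-z^*\|^2\ge\tfrac12\exp\big(-12\mu t/(\sqrt KL)\big)\|z^*\|^2.
\]
\item[(ii)] There is such a problem with $z^*\ne0$ on which every zero-respecting method, randomized or not, using at most $N$ block evaluations satisfies
\[
\|z-z^*\|^2\ge\tfrac14\exp(-6\mu t/L)\|z^*\|^2.
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $n=2t$. Let $J$ be the $n\times n$ matrix whose only nonzero entries are $J_{l,l+1}=1$ and $J_{l+1,l}=-1$ for $l<n$, and $J_{nn}=q$. Here, for a parameter $a>0$, the number $q\in(0,1)$ solves $aq^2+\mu q-a=0$. Then $\|J\|\le3$ and
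\[
q=\exp\big(-\operatorname{arsinh}(\mu/(2a))\big)\ge e^{-\mu/(2a)}.
\]
The map $\zeta\mapsto J\zeta-e_1$ is the saddle operator of the convex-concave quadratic
\[
\sum_{l\text{ odd}}\zeta_l(\zeta_{l+1}-\zeta_{l-1})-\zeta_1-\tfrac q2\zeta_n^2\qquad(\zeta_0:=0),
\]
in which odd coordinates minimize and even coordinates maximize. Substitution shows that $\zeta_l^*=q^l$ solves $\mu\zeta+a(J\zeta-e_1)=0$. If $\zeta_l=0$ for all $l>t$, then
\begin{equation}\label{tail}
\|\zeta-\zeta^*\|^2\ge\frac{q^{2t}}{1+q^{2t}}\|\zeta^*\|^2\ge\tfrac12e^{-\mu t/a}\|\zeta^*\|^2.
\end{equation}

(i) Let $a=\sqrt KL/12$. We choose vectors $p_1,\dots,p_n$ of the following form. Each $p_l$ has $K/4$ nonzero blocks, each of norm $2/\sqrt K$. These are $x$-blocks for odd $l$ and $y$-blocks for even $l$. Within any block, the pieces of different $p_l$ are orthogonal. Put $P=[p_1,\dots,p_n]$ and
\[
F(z)=\mu z+aP(JP^\top z-e_1).
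\]
The columns of $P$ are orthonormal, so $z^*=P\zeta^*$. Each block row of $P$ has norm at most $2/\sqrt K$. Hence each $F_i$ is Lipschitz with constant $\mu+6a/\sqrt K\le L$.

The vectors are chosen while the method runs. Divide its queries into $t$ stages of at most $K/4$ queries. At the end of stage $j$, choose $p_j$ supported on blocks that were not queried in that stage, with its pieces orthogonal to all query points so far. After the output is known, choose $p_{t+1},\dots,p_n$ with pieces orthogonal to all query points and to the output. The number and the dimension of the blocks allow these choices.

We check that the answers in stage $j$ depend only on $p_1,\dots,p_{j-1}$. For a query point $z$ of that stage, $\zeta=P^\top z$ satisfies $\zeta_l=0$ for $l\ge j$. So $(J\zeta-e_1)_l=0$ for $l>j$. The $j$th coordinate multiplies $p_j$, which vanishes on the queried block. The construction is therefore consistent. The output satisfies $(P^\top z)_l=0$ for $l>t$, and \eqref{tail} proves (i).

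(ii) Let $a=L/6$, and take $K/2$ independent copies of the operator $\mu\zeta+a(J\zeta-e_1)$. Each copy places its odd coordinates in one $x$-block and its even coordinates in one $y$-block. On unused coordinates the operator is multiplication by $\mu$. Each $F_i$ is Lipschitz with constant $\mu+3a\le L$.

At least half of the copies receive at most $4N/K\le t$ queries. Since $J$ is tridiagonal, a query to a copy uncovers at most one more of its coordinates. So \eqref{tail} applies to each of these copies, which proves (ii).
\end{proof}

Reducing the distance to the solution by a fixed large factor thus takes $\Omega(K^{3/2}L/\mu)$ evaluations deterministically, and $\Omega(KL/\mu)$ for zero-respecting methods, whenever $L/\mu$ exceeds an absolute constant. Since $\|z-z^*\|\le\|F(z)\|/\mu$, these bounds also apply to finding $\eps$-stationary points with $\eps\le\mu\|z^*\|/4$.

\section{Conclusions and Discussion}

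Block updates give a polynomial saving for general monotone problems with block separable constraints, provided that the order of the updates is random. Under \eqref{row}, the worst-case dependence on the number of blocks for strongly monotone problems is $K^{3/2}$ for deterministic methods, while RBPG achieves $K^{1+o(1)}$. The upper bound carries over to convex-concave problems and, under weak convexity, to the four one-sided settings of \cite{XZXL}.

The results have several limits. The factor $K^{o(1)}$ is large for moderate $K$, so the improvement is asymptotic, and we report no experiments. There is no gain on a problem whose global Lipschitz constant is already of order $L$. The saving is in block evaluations, and it becomes a saving in time when a block evaluation costs about $1/K$ of a full one. The bounds of Theorem~\ref{thm:nc} depend on the global weak convexity modulus $\rho$. We prove lower bounds only for the strongly monotone case, and the randomized one only for zero-respecting methods.

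We do not know whether $K^{o(1)}$ can be replaced by a power of $\ln K$, or whether independent uniform sampling of single blocks already suffices. It is also open whether the dependence on $\rho$ can be removed, as it can for randomized block methods in nonconvex minimization.

\end{document}
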